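\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\rank}{rank}

\title{\LARGE \bf Feedback-Preserved Calibration Gauges for an Unknown-Pose Relay: A Mirror Construction and Its Sharp Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vehicle that calibrates an unknown-pose relay by its own motion needs to know when it has moved enough.
Trajectory spread has been proposed as the certificate~\cite{bagla}, because on a fixed planar path the linearized yaw variance is inversely proportional to it.
This paper determines how much of the calibration gauge can outlive that certificate when the path is produced by feedback.
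We assume isotropic Gaussian local-vector noise of variance $\sigma^2$, a known causal controller, and an arbitrary prior.
An explicit linear \emph{mirror feedback}, with a prior that couples relay position to yaw, makes the spread after $K$ packets grow like $(\sigma^2/2)\ln K$, while the entire infinite record carries arbitrarily little information about a uniformly distributed yaw.
In dimension $d$, the same law preserves a family of rotations of dimension $\lfloor d^2/4\rfloor$.
No controller and prior preserve more, provided the spread outgrows $(\ln\ln K)^3$ along a subsequence on which, for $d\ge4$, the pose scatter also has bounded condition number.
Under this condition, the maximal dimension occurs only for mirror families and only at spread at most $(d\sigma^2/4+o(1))\ln K$, which the construction attains.
In the plane, any larger logarithmic rate leaves at most two yaws.
Finally, when the mirror law replaces the seeking command of the excitation-supervised loop and the excitation amplitude tends to zero, any fixed threshold is cleared with the yaw still essentially unknown.
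\end{abstract}

\section{Introduction}

A relay of unknown position and yaw cannot be calibrated from one vehicle pose: the relay and the target it reports can be rotated about the vehicle without changing any packet.
A second noiseless view removes this gauge~\cite{ident}.
Bagla~\cite{bagla} builds a supervisor on that fact.
It monitors the spread $S_v$ of the stored poses and declares yaw accuracy $\epsilon_\psi$ once $S_v\ge\sigma^2/\epsilon_\psi^2$, whether the spread came from deliberate excitation or from incidental closed-loop motion.
The same paper suggests other seeking laws and a three-dimensional relay as extensions.
A later certificate accounts for correlated odometry~\cite{anchorfree}.
Neither variance calculation treats the dependence of the poses on earlier packet noise.

The present paper asks how far the certificate extends when that dependence is arbitrary.
We show that the whole one-pose gauge can survive unbounded spread, for every estimator.
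We then show that, above a very slow growth rate, this is peculiar to the plane.
The reason is that feedback can hide a change of rotation only by imitating a change in a posterior covariance, and covariance matrices are symmetric.

Stochastic regression is the classical setting for such questions.
Lai and Wei~\cite{laiwei} prove that least squares is consistent when the smallest eigenvalue of the design dominates the logarithm of the largest, and give a counterexample at the logarithmic rate.
Sternby~\cite{sternby} shows that divergence alone suffices under a Gaussian prior.
The logarithmic regime arises naturally in regulation, and Liu~\cite{liu} has recently proved consistency in it for the least-squares self-tuning regulator.
The closest lower bounds are those of Khamaru \emph{et al.}~\cite{khamaru} and Lattimore~\cite{lattimore}, who show that adaptive designs cost every estimator a logarithmic factor; Lin \emph{et al.}~\cite{lin} treat partially adaptive designs.
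The device of steering the regressor by a running average of past residuals comes from~\cite{laiwei,khamaru,lattimore}.
Those results concern the size of an estimation error.
Here the object is the set of rotations that remain possible after infinitely many packets, and to our knowledge its dimension and extremal shape have not been determined before.

We contribute the following, all under isotropic Gaussian noise and a known controller:
\begin{enumerate}
\item a linear feedback law and a prior under which the spread grows like $(d\sigma^2/4)\ln K$ while $\lfloor d^2/4\rfloor$ rotational degrees of freedom stay unidentified (Proposition~\ref{prop:mirror});
\item a matching bound for every controller and prior, with a classification of the equality case, under the excitation condition (E) of Section~\ref{sec:dim} (Proposition~\ref{prop:dim});
\item optimality of the constant $d/4$ for these families, and a sharp planar transition from all yaws to at most two (Proposition~\ref{prop:spread});
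\item a version of the example inside the supervised loop of~\cite{bagla}, with a different seeking command and small excitation amplitude (Corollary~\ref{cor:loop}).
\end{enumerate}

\section{Measurement Model and Gauge Recap}

We use the isotropic local-vector model from which~\cite{bagla} derives its threshold rule, without linearization and in any dimension $d\ge2$.
The relay has position $x$ and orientation $R\in SO(d)$, and the target is $p$.
Put $A=R^T$, $b=-Ax$, $\ell=A(p-x)$, and $\theta=(A,b,\ell)$.
At the known pose $q_k$ the vehicle receives
\begin{equation}
y_k=Aq_k+b+\epsilon_k,\qquad y_k^t=\ell+\epsilon_k^t, \label{eq:model}
\end{equation}
with independent $\mathcal N(0,\sigma^2I)$ noises.
A \emph{controller} is a known measurable rule that computes $q_k$ from earlier packets and a random seed independent of $\theta$ and the noise.
The \emph{record} consists of the seed and all packets.
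The scatter matrix and the spread are
\[
\Sigma_K=\sum_{k=1}^K(q_k-\bar q)(q_k-\bar q)^T,\qquad S_K=\tr\Sigma_K,
\]
where $\bar q$ is the mean of the first $K$ poses.
Thus $S_K$ is the certificate $S_v$ after $K$ packets.
Both $\Sigma_K$ and $S_K$ are nondecreasing.

\begin{fact}[Planar calibration from fixed poses~\cite{bagla,ident}]
\label{fact:fixed}
Let $d=2$.
One pose leaves the yaw $\psi$ completely undetermined, and two distinct noiseless views determine $\theta$.
For fixed poses, the linearized yaw variance is $\sigma^2/S_K$.
\end{fact}

To describe what survives in closed loop, give $\theta$ an arbitrary prior, independent of the noise.
The \emph{residual gauge} $\mathcal H\subset SO(d)$ is the support of the posterior law of $A$ given the entire record.
It is the smallest closed set computable from the record that contains $A$ with probability one.

Let $\mathcal Z$ be the smallest real algebraic set containing $\mathcal H$, and set $\dim\mathcal H=\dim\mathcal Z$.
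This number is at least the Hausdorff dimension of $\mathcal H$, and $\mathcal Z$ contains a connected smooth manifold of that same dimension $\dim\mathcal Z$~\cite{bcr}.
Note that $\mathcal Z$ lies both in $SO(d)$ and in the affine hull of $\mathcal H$.

In all proofs we rescale lengths so that $\sigma=1$.
Matrix norms are Frobenius norms.

\section{Mirror Feedback}

Fix $d\times d$ matrices $F,\Gamma$, nominal packets $b_0,\ell_0$, and an integer $N\ge1$.
Starting from $q_1=0$, apply
\begin{equation}
w_k=y_k-b_0-Fq_k,\qquad q_{k+1}=q_k+\frac{\Gamma w_k}{N+k}. \label{eq:law}
\end{equation}
Call a rotation $A$ \emph{matched} if $\Pi_A=(F-A)\Gamma$ is an orthogonal projection.
For such $A$, let $P_A$ be the law of the record when
\begin{equation}
\ell=\ell_0,\qquad b=b_0+\Pi_A\xi,\qquad \xi\sim\mathcal N(0,\sigma^2I/N). \label{eq:prior}
\end{equation}
The sequences $(y_k)$ and $(w_k)$ determine each other through \eqref{eq:law}, without reference to $\theta$.
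Let $P_\circ$ be the law of the record when the $w_k$ are independent $\mathcal N(0,\sigma^2I)$ and the target packets are as before.

\begin{lemma}[Matched rotations]
\label{lem:matched}
If $A$ is matched, then $P_A$ and $P_\circ$ are mutually absolutely continuous, and
\[
\mathrm{KL}(P_A\|P_\circ)\le\frac{\rank\Pi_A}{2N}.
\]
Under either law, $\Sigma_K/\ln K\to\sigma^2\Gamma\Gamma^T$ almost surely.
\end{lemma}

\begin{proof}
Write $\Pi=\Pi_A$ and $M_k=\sum_{j<k}w_j/(N+j)$.
Then $q_k=\Gamma M_k$ and
\[
w_k=\Pi(\xi-M_k)+\epsilon_k .
\]
Hence $\Pi M_k$ obeys the Kalman recursion for estimating $\Pi\xi$ from the observations $\Pi(\xi+\epsilon_j)$, $j<k$, and the $\Pi w_k$ are its innovations.
Also $(I-\Pi)w_k=(I-\Pi)\epsilon_k$.
The $w_k$ are therefore independent and centered Gaussian, with covariances $I+\Pi/(N+k-1)$.
The perturbations are square summable, so Kakutani's theorem on product measures~\cite{kakutani} gives equivalence.
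Each direction in the range of $\Pi$ contributes the divergence
\[
\frac12\sum_{j\ge N}\Big[\frac1j-\ln\Big(1+\frac1j\Big)\Big]\le\sum_{j\ge N}\frac1{4j^2}\le\frac1{2N}.
\]

Now work under $P_\circ$, and let $z_j=v^Tw_j$ for a unit vector $v$.
The spread of $v^TM_1,\dots,v^TM_K$ is $\sum_{i,j<K}c_{ij}z_iz_j$, where
\[
0\le c_{ij}=\frac{\min(i,j)-ij/K}{(N+i)(N+j)}\le\frac1{\max(i,j)}.
\]
Its mean and variance satisfy, uniformly in $N$ and $K\ge2$,
\begin{equation}
\begin{aligned}
\textstyle\sum_jc_{jj}&=\ln(1+K/N)+O(1),\\
\textstyle2\sum_{i,j}c_{ij}^2&=O(\ln K).
\end{aligned}\label{eq:moments}
\end{equation}
For fixed $N$, Chebyshev's inequality and the Borel--Cantelli lemma show that its ratio to $\ln K$ tends to one along $K=\lceil e^{j^2}\rceil$.
Monotonicity fills the gaps, and polarization in $v$ gives the matrix limit.
\end{proof}

One choice of gain matches a continuum of rotations.
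For $F\in O(d)$, define the \emph{mirror family}
\[
\mathcal M_r(F)=\{(I-2\Pi)F:\Pi=\Pi^T=\Pi^2,\ \rank\Pi=r\}.
\]
It is a copy of the Grassmannian of $r$-planes, a connected analytic manifold of dimension $r(d-r)$.
It lies in $SO(d)$ when $\det F=(-1)^r$.

\begin{proposition}[A gauge that survives unbounded spread]
\label{prop:mirror}
Let $r=\lfloor d/2\rfloor$ and let $F\in O(d)$ have $\det F=(-1)^r$.
Use the mirror feedback, that is, \eqref{eq:law} with $\Gamma=F^T/2$.
Draw $A$ uniformly from $\mathcal M_r(F)$ and $(b,\ell)$ from \eqref{eq:prior}.
Then, almost surely,
\[
\frac{\Sigma_K}{\ln K}\to\frac{\sigma^2}{4}I,\quad
\mathcal H=\mathcal M_r(F),\quad
\dim\mathcal H=\Big\lfloor\frac{d^2}{4}\Big\rfloor .
\]
The mutual information between $A$ and the entire record is at most $r/(2N)$.
For $d=2$ the yaw is uniform, and every estimator satisfies, in wrapped angular distance,
\begin{equation}
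\Pr\{|\hat\psi-\psi|\le\varepsilon\}\le\frac{\varepsilon}{\pi}+\frac1{2\sqrt N}. \label{eq:blind}
\end{equation}
\end{proposition}

\begin{proof}
If $A=(I-2\Pi)F$, then $(F-A)F^T/2=\Pi$, so $A$ is matched.
Lemma~\ref{lem:matched} gives the scatter limit.
By the same lemma and Fubini's theorem, the likelihood $\mathrm dP_A/\mathrm dP_\circ$ is almost surely positive for almost every $A$.
The posterior is therefore equivalent to the prior and has the same support.
Mutual information is at most the average divergence from any fixed law, here $P_\circ$.

For $d=2$, the product of a uniform reflection and a fixed reflection is a uniform rotation.
If the record had law $P_\circ$ regardless of $\psi$, the success probability would be at most $\varepsilon/\pi$.
Pinsker's inequality bounds the total variation distance between $P_A$ and $P_\circ$ by $1/(2\sqrt N)$, which gives \eqref{eq:blind}.
\end{proof}

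In the plane, the vehicle compares each packet with the prediction of a mirror-image relay and slowly corrects the difference.
The target $p=R(\ell_0-b)$ remains as uncertain as it was at the first pose, up to an error that vanishes with $1/N$.
Since \eqref{eq:blind} bounds an average over states, every estimator obeys it at some fixed state.
In three dimensions, $F=-I$ preserves the projective plane of all half-turns.

\begin{remark}[Two yaws at higher spread]
\label{rem:two}
Let $A_1,A_2\in SO(2)$ differ by an angle $\phi\in(0,\pi]$.
With $F=A_1$ and $\Gamma=(A_1-A_2)^{-1}$, both are matched, with projections $0$ and $I$.
Giving each positive prior mass yields $\mathcal H=\{A_1,A_2\}$ and $S_K/\ln K\to\sigma^2/(2\sin^2(\phi/2))$.
Every finite rate of at least $\sigma^2/2$ arises in this way.
\end{remark}

\section{Dimension of the Residual Gauge}
\label{sec:dim}

We now allow any controller and any prior.
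Some excitation must be assumed, since a stationary vehicle can leave all of $SO(d)$ undetermined.
We use the following property of the realized path.

\smallskip
\noindent\textbf{(E)} Along some sequence $K\to\infty$, $S_K/(\ln\ln K)^3\to\infty$ and, if $d\ge4$, the condition number of $\Sigma_K$ stays bounded.
\smallskip

It is convenient to embed the packets in continuous time.
Let $B$ be a standard Brownian motion in $\mathbb R^{2d}$ whose unit increments are the noises in \eqref{eq:model}.
Put $q_t=q_{\lceil t\rceil}$ and
\[
h_t=\begin{bmatrix}Aq_t+b\\ \ell\end{bmatrix},\qquad Y_t=\int_0^th_\tau\dd\tau+B_t .
\]
Let $\mathcal F_t$ be generated by the seed and by $Y$ up to time $t$.
Observing $Y$ adds only independent Brownian bridges to the record, so it does not change $\mathcal H$.
With $s_t=q_t-t^{-1}\int_0^tq_\tau\dd\tau$ and $\iota=[I\ \ 0]^T$, direct calculation gives
\begin{equation}
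\Sigma_K=\int_1^Ks_ts_t^T\dd t,\qquad th_t=Y_t-B_t+t\,\iota As_t . \label{eq:center}
\end{equation}

Hats and $\cov$ denote conditional means and covariances given $\mathcal F_t$.
We use the classical filtering equations~\cite{fkk}: the innovation $\mathrm dW=\mathrm dY-\hat h\dd t$ is a Brownian increment, and each entry $\varphi$ of $\theta$ satisfies
\begin{equation}
\mathrm d\hat\varphi=\cov(\varphi,h_t)\dd W. \label{eq:filter}
\end{equation}
For $t\ge1$ this needs no moment assumption on the prior.
Indeed, given $\mathcal F_k$ with $k\ge1$, the pose is fixed on $(k,k+1]$ and the posterior has Gaussian tails.
We also use that a continuous local martingale $M$, being a time-changed Brownian motion, almost surely satisfies
\begin{equation}
M_t=O(1+\langle M\rangle_t^{3/5}). \label{eq:slln}
\end{equation}

Define the random linear spaces
\begin{align*}
\mathcal L&=\operatorname{span}\{A-A':A,A'\in\mathcal H\},\\
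\mathcal G&=\{\Gamma\in\mathbb R^{d\times d}:X\Gamma\text{ is symmetric for all }X\in\mathcal L\}.
\end{align*}
For matched rotations, $(A-A')\Gamma=\Pi_{A'}-\Pi_A$ is symmetric.
The next lemma shows that every controller is subject to a constraint of this kind.

\begin{lemma}[Symmetry constraint]
\label{lem:sym}
Almost surely the following holds.
If $S_K/(\ln\ln K)^3\to\infty$ and $\Sigma_K/S_K\to\Sigma_*$ along some sequence $K\to\infty$, then the range of $\Sigma_*$ lies in the span of the ranges of the matrices in $\mathcal G$.
\end{lemma}

\begin{proof}
Put $\Lambda_t=\ln\ln(t+16)\ge1$.
The symbols $\lesssim$ and $O$ allow almost surely finite random factors independent of $t$ and $K$.

\emph{Step 1: one filter has a nearly symmetric gain.}
Let $a_1,\dots,a_n$, with $n=d^2$, be the entries of $A$.
Set
\begin{gather*}
V=\cov(h_t,h_t),\qquad C=\cov(B_t,h_t),\\
g_t^2=\sum_i|\cov(a_i,h_t)|^2,\qquad \kappa_t=tg_t|s_t|.
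\end{gather*}
Since $B_t=Y_t-\int_0^th_\tau\dd\tau$ is affine in $\theta$, \eqref{eq:filter} and the product rule give
\begin{equation}
\mathrm d\hat B=(I+C)\dd W. \label{eq:Bhat}
\end{equation}
The martingales $\hat a_i$ are bounded, so their total quadratic variation $\int_1^\infty g_t^2\dd t$ is finite.
By Cauchy--Schwarz,
\begin{equation}
\int_1^K\frac{\kappa_t}{t}\dd t\lesssim\sqrt{S_K}. \label{eq:kappa}
\end{equation}

The variable $Z=\sup_{t\ge1}|B_t|^2/(t\Lambda_t)$ is finite by the law of the iterated logarithm, hence integrable by Fernique's theorem.
The martingale $\mathbb E[Z\mid\mathcal F_t]$ has bounded paths, so
\begin{equation}
\mathbb E[|B_t|^2\mid\mathcal F_t]\lesssim t\Lambda_t. \label{eq:lil}
\end{equation}
Taking the covariance of the second identity in \eqref{eq:center} with $h_t$ gives $\|C+tV\|\le\kappa_t$.
Cauchy--Schwarz and \eqref{eq:lil} then give
\[
\|C\|^2\lesssim\Lambda_t\,t\tr V\lesssim\Lambda_t(\|C\|+\kappa_t).
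\]
Consequently
\begin{equation}
\|C\|^2\lesssim\Lambda_t^2+\Lambda_t\kappa_t,\qquad
\|C-C^T\|^2\lesssim\Lambda_t\kappa_t. \label{eq:C}
\end{equation}
When $\kappa_t>\Lambda_t$, the second bound follows from the first.
Otherwise it follows from $\|C-C^T\|\le2\kappa_t$, which holds because $V$ is symmetric.

\emph{Step 2: comparing filters recovers the scatter.}
Give the original prior the index $0$.
For $1\le i\le n$, let prior $i$ have density proportional to $2+a_i$ with respect to it.
All the resulting probability laws are equivalent, so Step~1 holds for them simultaneously.
From now on $\kappa_t$ denotes the sum of its $n+1$ versions.
Bayes' formula gives, for any conditionally integrable $\varphi$,
\begin{equation}
\hat\varphi^i-\hat\varphi^0=\frac{\cov^0(\varphi,a_i)}{2+\hat a_i^0}. \label{eq:tilt}
\end{equation}
Let $e_t,U_t,X_t,D_t$ be the vertical stacks, over $i\ge1$, of
\begin{gather*}
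e^i=\hat h^i-\hat h^0,\qquad U^i=\hat B^i-\hat B^0,\\
X_t^i=\iota(\hat A^i-\hat A^0),\qquad D^i=C^i-C^0.
\end{gather*}
By \eqref{eq:tilt}, $|e_t|\le g_t^0$, so $e$ is square integrable on $[1,\infty)$.
By martingale convergence, $X_t$ has a limit $X_\infty$.
By \eqref{eq:tilt} again, the matrices $\iota^TX_\infty^i$ are positive multiples of the columns of the final posterior covariance of $A$, viewed as a vector in $\mathbb R^n$.
They therefore span $\mathcal L$.

Equation \eqref{eq:center} gives $U_t/t=X_ts_t-e_t$.
On the event $S_K\to\infty$, to which we now restrict, it follows that
\begin{equation}
\int_1^K\frac{UU^T}{t^2}\dd t=X_\infty\Sigma_KX_\infty^T+o(S_K). \label{eq:U}
\end{equation}

\emph{Step 3: the scatter is a quadratic variation.}
Since $\mathrm dW^i=\mathrm dW^0-e^i\dd t$, equation \eqref{eq:Bhat} yields
\[
\mathrm dU^i=D^i\dd W^0-(I+C^i)e^i\dd t .
\]
It\^o's formula gives
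\begin{align}
\int_1^K\Big(\frac{DD^T}{t}-\frac{UU^T}{t^2}\Big)\dd t
&=\Big[\frac{UU^T}{t}\Big]_1^K\nonumber\\
&\hspace{-4em}-\int_1^K\frac{U\dd U^T+\mathrm dU\,U^T}{t}. \label{eq:ito}
\end{align}
By \eqref{eq:lil}, $|U_t|^2\lesssim t\Lambda_t$, so the boundary term is $O(\Lambda_K)$.
Together with \eqref{eq:kappa}, \eqref{eq:C}, and \eqref{eq:U}, the same bound gives, for large $K$,
\begin{align*}
J_K&:=\int_1^K\frac{|U|^2}{t^2}\Big(1+\sum_{i=0}^n\|C^i\|^2\Big)\dd t\\
&\lesssim\Lambda_K^2\int_1^K\Big(\frac{|U|^2}{t^2}+\frac{\kappa_t}{t}\Big)\dd t\lesssim\Lambda_K^2S_K .
\end{align*}
In the last integral of \eqref{eq:ito}, the drift part is $O(\sqrt{J_K})$ because $e$ is square integrable.
The martingale part has quadratic variation $O(J_K)$.
By \eqref{eq:slln}, the right side of \eqref{eq:ito} is thus $O((\Lambda_K^2S_K)^{3/5})$.
Along the sequence in the statement, this is $o(S_K)$.

Let $\tilde D$ be obtained by symmetrizing each block of $D$.
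By \eqref{eq:kappa} and \eqref{eq:C},
\[
\int_1^K\frac{\|D-\tilde D\|^2}{t}\dd t\lesssim\Lambda_K\sqrt{S_K}=o(S_K).
\]
Also $\int_1^K\|D\|^2t^{-1}\dd t=O(S_K)$ by \eqref{eq:U} and \eqref{eq:ito}.
Hence, along the sequence,
\begin{equation}
\frac1{S_K}\int_1^K\frac{\tilde D\tilde D^T}{t}\dd t\longrightarrow X_\infty\Sigma_*X_\infty^T. \label{eq:cone}
\end{equation}

\emph{Step 4: extracting the gains.}
Consider the convex cone generated by the matrices $DD^T$, where $D$ ranges over stacks of symmetric blocks.
It is closed, since its trace-one section is the convex hull of a compact set.
By \eqref{eq:cone}, we can write $X_\infty\Sigma_*X_\infty^T=\sum_jD_jD_j^T$ with finitely many such stacks.

The range of each $D_j$ lies in that of $X_\infty$, so $D_j=X_\infty[\Gamma_j\ \ \Gamma_j']$ for some $d\times d$ matrices $\Gamma_j,\Gamma_j'$.
Symmetry of the blocks says that $X\Gamma_j$ is symmetric and $X\Gamma_j'=0$ for all $X\in\mathcal L$.
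Thus $\Gamma_j,\Gamma_j'\in\mathcal G$.

Let $u$ be orthogonal to the ranges of all members of $\mathcal G$.
If $z\in\ker X_\infty$, then $zz^T\in\mathcal G$, so $u\perp z$.
Hence $u=X_\infty^Tv$ for some $v$, and
\[
u^T\Sigma_*u=\sum_j|v^TD_j|^2=\sum_j\big|u^T[\Gamma_j\ \ \Gamma_j']\big|^2=0 .\qedhere
\]
\end{proof}

The remaining step is algebraic.
It uses Engel's theorem: a Lie algebra of nilpotent operators on a finite-dimensional space is strictly triangular in some basis~\cite{humphreys}.

\begin{lemma}[Invariant skew forms]
\label{lem:forms}
Let $\mathcal O$ be a linear space of real skew-symmetric $d\times d$ matrices, and put
\[
\mathfrak g=\{G:\Omega G+G^T\Omega=0\text{ for all }\Omega\in\mathcal O\}.
\]
If the ranges of the members of $\mathfrak g$ span $\mathbb R^d$, then $\dim\mathcal O\le\lfloor d^2/4\rfloor$.
If moreover $d\ge3$ and equality holds, then:
(i) $G^2$ is scalar for every $G\in\mathfrak g$;
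(ii) the ranges of the singular members of $\mathfrak g$ do not span $\mathbb R^d$;
(iii) the members of $\mathcal O$ have no common nonzero null vector.
\end{lemma}

\begin{proof}
Complexify all spaces, keeping the ordinary transpose.
The space $\mathfrak g$ is closed under commutators.
Choose $G\in\mathfrak g$ with the largest number of nonzero eigenvalues, counted with multiplicity.
Let $E_+$ and $E_-$ be the sums of its generalized eigenspaces for nonzero eigenvalues with arguments in $[0,\pi)$ and $[\pi,2\pi)$, and let $d_\pm$ be their dimensions.

Let $E$ be the smallest $\mathfrak g$-invariant subspace containing $E_+\oplus E_-$.
Every $G'\in\mathfrak g$ near $G$ has at least $d_++d_-$ nonzero eigenvalues on $E$.
By maximality, it is nilpotent on $\mathbb C^d/E$.
Nilpotence is a polynomial condition, so all of $\mathfrak g$ is nilpotent on this quotient.
If the quotient were nonzero, Engel's theorem would put all ranges in a proper subspace.
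Hence $E=\mathbb C^d$.

Regard $\Omega\in\mathcal O$ as a bilinear form.
The identity $\Omega G=-G^T\Omega$ makes the generalized eigenspaces for $\lambda$ and $\lambda'$ orthogonal under $\Omega$ unless $\lambda+\lambda'=0$.
So if $\Omega$ vanishes on $E_+\times E_-$, its kernel contains $E_+\oplus E_-$.
That kernel is $\mathfrak g$-invariant, hence contains $E$, and $\Omega=0$.
Restriction to $E_+\times E_-$ is therefore injective, and
\[
\dim\mathcal O\le d_+d_-\le\lfloor d^2/4\rfloor .
\]

In the equality case $d_++d_-=d$, and in an adapted basis $\mathcal O$ consists of all forms
\[
\Omega=\begin{bmatrix}0&M\\-M^T&0\end{bmatrix},\qquad M\in\mathbb C^{d_+\times d_-}.
\]
This gives (iii).
Since $d\ge3$, we may assume $d_+\ge2$.
A matrix $G'$ with blocks $G'_{ij}$ belongs to $\mathfrak g$ only if $MG'_{21}$ is symmetric and $MG'_{22}=-(G'_{11})^TM$ for every $M$.
Taking $M$ of rank one gives $G'_{21}=0$, $G'_{11}=\lambda I$, and $G'_{22}=-\lambda I$ for some $\lambda$.
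Thus $(G')^2=\lambda^2I$, and a singular $G'$ has range in $E_+$.
This proves (i) and (ii).
\end{proof}

\begin{proposition}[Largest residual gauge]
\label{prop:dim}
For every controller and prior, almost surely on the event (E),
\[
\dim\mathcal H\le\lfloor d^2/4\rfloor .
\]
If equality holds, there are $F\in O(d)$ and $r\in\{\lfloor d/2\rfloor,\lceil d/2\rceil\}$ such that
\[
\mathcal M_r(F)\subset\mathcal Z\subset\bigcup_{j=0}^d\mathcal M_j(F).
\]
\end{proposition}

\begin{proof}
For $d=2$, the set $\mathcal Z$ is finite or equals $SO(2)$, which is $\mathcal M_1(F)$ for any reflection $F$.
Assume $d\ge3$.

For each $\Gamma\in\mathcal G$, the skew part of $A\Gamma$ is constant on the affine hull of $\mathcal H$, hence on $\mathcal Z$.
Let $\mathcal U\subset\mathcal Z$ be a connected smooth manifold of dimension $\dim\mathcal H$.
Write its tangent space at $A$ as $\mathcal O_AA$, with $\mathcal O_A$ a space of skew matrices.
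Differentiating the constant skew part gives
\begin{equation}
\Omega G+G^T\Omega=0\qquad(\Omega\in\mathcal O_A,\ G\in A\mathcal G). \label{eq:tangent}
\end{equation}

Pass to a subsequence in (E) on which $\Sigma_K/S_K$ converges.
For $d\ge4$ the limit is invertible, so by Lemma~\ref{lem:sym} the ranges of the members of $\mathcal G$ span $\mathbb R^d$.

For $d=3$ the lemma supplies a nonzero $\Gamma\in\mathcal G$.
We may assume $\dim\mathcal H\ge2$, and we claim that $\Gamma$ is invertible.
Put $G=A\Gamma$ for some $A\in\mathcal U$.
For the cross-product matrix $\Omega=[\omega]_\times$, the left side of \eqref{eq:tangent} is $[(\lambda I-G)\omega]_\times$, where $\lambda=\tr G$.
Thus $\lambda I-G$ has rank at most one, and $G$ has eigenvalues $\lambda,\lambda,-\lambda$.
If $G$ were singular, then $\lambda=0$ and $\Gamma=uv^T$ would have rank one.
The constant skew part would fix the component of $Au$ orthogonal to $v$.
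Since $|Au|=|u|$, the vector $Au$ would take at most two values on $\mathcal Z$.
Then $\mathcal Z$ would lie in two circles, a contradiction.

In both cases the ranges span $\mathbb R^d$, and \eqref{eq:tangent} with Lemma~\ref{lem:forms} proves the bound.

Suppose equality holds.
By Lemma~\ref{lem:forms}(ii), $\mathcal G$ contains an invertible $\Gamma$.
By (i), $G=A\Gamma$ satisfies $G^2=\rho I$ at every $A\in\mathcal U$.
The real number $\rho$ is constant, since it is continuous and $|\rho|^d=(\det\Gamma)^2$.
The matrix $\Delta=G-G^T$ is also constant, and
\[
\Gamma^T\Gamma=G^TG=\rho I-\Delta G .
\]
Differentiation gives $\Delta\Omega G=0$, hence $\Omega\Delta=0$, for all $\Omega\in\mathcal O_A$.
By (iii), $\Delta=0$.
So $F=\Gamma^T/\sqrt\rho$ is orthogonal, and $AF^T$ is symmetric and orthogonal for every $A\in\mathcal Z$.
This is the second inclusion.

The connected manifold $\mathcal U$ lies in one $\mathcal M_r(F)$.
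By dimension, $r(d-r)=\lfloor d^2/4\rfloor$ and $\mathcal U$ is open in it.
A polynomial vanishing on $\mathcal U$ vanishes on all of $\mathcal M_r(F)$ by analyticity, which gives the first inclusion.
\end{proof}

The bound equals $\dim SO(d)=d(d-1)/2$ only for $d=2$.
Under (E), a spatial relay always gives up at least one of its three rotational degrees of freedom, and Proposition~\ref{prop:mirror} shows that it need not give up a second.

\section{Spread Budget of a Maximal Gauge}

The mirror law is also extremal in the amount of spread it accumulates.

\begin{proposition}[Sharp spread budget]
\label{prop:spread}
For every controller and prior, almost surely,
\[
\limsup_{K\to\infty}\frac{S_K}{\ln K}\le\frac{d\sigma^2}{4}
\]
in each of the following cases:
(a) $\mathcal Z$ contains some $\mathcal M_r(F)$ with $0<r<d$, as it does when (E) holds and $\dim\mathcal H=\lfloor d^2/4\rfloor$;
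(b) $d=2$ and $\mathcal H$ contains at least three rotations.
\end{proposition}

\begin{proof}
In this proof $Y$ denotes the vehicle channel only.
Write $L=\ln K$, and let $\|\cdot\|_K$ and $\langle\cdot,\cdot\rangle_K$ be the norm and inner product of $L^2[1,K]$.
Fix a rational $\beta\in(1/2,1)$ and put $\gamma=\beta^2/(2\beta-1)$.
Define
\[
\mu_t=\frac{\beta}{t^\beta}\int_0^t\tau^{\beta-1}q_\tau\dd\tau,\qquad
\eta_t=\frac{\beta}{t^\beta}\int_0^t\tau^{\beta-1}\dd Y_\tau .
\]
For a candidate state $\theta$, set
\[
\mathrm dB^\theta=\mathrm dY-(Aq_t+b)\dd t,\qquad\zeta_t^\theta=\eta_t-A\mu_t-b.
\]

\emph{Step 1: typical states.}
At the true state, $\sqrt t\,\zeta_t^\theta$ is a stationary Ornstein--Uhlenbeck process in the time $\ln t$, with covariance $\gamma I$.
The ergodic theorem, the law of the iterated logarithm, and \eqref{eq:slln} give, almost surely,
\begin{gather}
\frac1L\int_1^K\zeta^\theta(\zeta^\theta)^T\dd t\to\gamma I,\qquad K|\zeta_K^\theta|^2=o(L), \label{eq:energy}\\
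\int_1^K(q-\mu)(\mathrm dB^\theta)^T=O\big(1+\|q-\mu\|_K^{6/5}\big). \label{eq:instr}
\end{gather}
Conditioning on the observations shows that, almost surely, posterior-almost every $\theta$ satisfies these relations and has $A\in\mathcal H$.
Call such states \emph{typical}.
Their rotations are dense in $\mathcal H$.

\emph{Step 2: the spread is controlled by $\mu$.}
In case (a), for each unit vector $v$ there are $A_\pm=(I-2\Pi_\pm)F\in\mathcal Z$ with $(I-2\Pi_\pm)v=\pm v$.
Then $(A_+-A_-)F^Tv=2v$.
In case (b), the difference of two distinct rotations is invertible.
In either case, the members of $\mathcal L$ have no common nonzero null vector.

There are therefore finitely many typical states $\theta_0,\theta_1,\dots$ and matrices $T_j$ with $\sum_jT_j(A_j-A_0)=I$.
Put $q^\circ=-\sum_jT_j(b_j-b_0)$, $f=q-q^\circ$, and $m=\mu-q^\circ$.
Then
\begin{align*}
m&=\textstyle\sum_jT_j(\zeta^{\theta_0}-\zeta^{\theta_j}),\\
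f\dd t&=\textstyle\sum_jT_j(\mathrm dB^{\theta_0}-\mathrm dB^{\theta_j}).
\end{align*}
By \eqref{eq:energy}, $\|m\|_K^2=O(L)$ and $K|m_K|^2=o(L)$.
By \eqref{eq:instr},
\[
\langle f-m,f\rangle_K=O\big(1+\|f-m\|_K^{6/5}\big).
\]
This forces $\|f\|_K^2=O(L)$, and then $\|f\|_K^2=\langle f,m\rangle_K+o(L)$.

Since $t\dot m=\beta(f-m)$, we have the identity that underlies Hardy's inequality,
\[
\frac{\mathrm d}{\mathrm dt}\big(t|m|^2\big)=2\beta f^Tm-(2\beta-1)|m|^2 .
\]
Integrate it and use $S_K\le\int_0^K|f|^2\dd t$.
With $\tilde\mu_t=\mu_t-\mu_K=m_t-m_K$, the result is
\begin{equation}
S_K\le\frac{2\beta-1}{2\beta}\|\tilde\mu\|_K^2+o(L). \label{eq:hardy}
\end{equation}

\emph{Step 3: extrapolation to opposite rotations.}
Put $\tilde\eta_t=\eta_t-\eta_K$ and
\[
Q_K(A)=\frac1L\int_1^K(\tilde\eta-A\tilde\mu)(\tilde\eta-A\tilde\mu)^T\dd t-\gamma I .
\]
Because $\tilde\eta-A\tilde\mu=\zeta^\theta-\zeta_K^\theta$, \eqref{eq:energy} gives $Q_K(A)\to0$ at every typical rotation.
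The entries of $Q_K$ are polynomials in $A$ of degree at most two.
Any such polynomial that vanishes at the typical rotations vanishes on $\mathcal Z$.
On this finite-dimensional space of polynomials, evaluation at a point of $\mathcal Z$ is thus a fixed finite linear combination of evaluations at typical rotations.
Hence $Q_K\to0$ at every point of $\mathcal Z$.

In case (a), evaluating $v^TQ_Kv$ at $A_\pm$ gives
\[
\|v^T\tilde\eta\mp v^TF\tilde\mu\|_K^2=\gamma L+o(L).
\]
Apply the parallelogram law and sum over an orthonormal basis of vectors $v$ to obtain
\begin{equation}
\|\tilde\mu\|_K^2\le d\gamma L+o(L). \label{eq:mu}
\end{equation}

In case (b), $\tr Q_K$ agrees on $SO(2)$ with an affine function of $A$, because $|A\tilde\mu|=|\tilde\mu|$.
Three distinct points of a circle affinely span its plane.
So $\tr Q_K(\pm I)\to0$, and the parallelogram law again gives \eqref{eq:mu}.

Together, \eqref{eq:hardy} and \eqref{eq:mu} give $\limsup S_K/L\le d\beta/2$.
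Let $\beta$ decrease to $1/2$ through rationals.
\end{proof}

In the plane the transition is abrupt.
Every yaw can survive at the rate $(\sigma^2/2)\ln K$.
At any larger rate no three yaws survive, however close together, although two can by Remark~\ref{rem:two}.
Table~\ref{tab:summary} collects the extremal values.

\begin{table}[t]
\centering
\caption{Largest residual gauge under (E).}
\label{tab:summary}
\scriptsize
\begin{tabular}{c c c l c}
\hline
Dimension & $\dim SO(d)$ & $\max\dim\mathcal H$ & Family & Spread rate\\
\hline
$2$ & $1$ & $1$ & all yaws & $1/2$\\
$3$ & $3$ & $2$ & half-turns & $3/4$\\
$d$ & $d(d-1)/2$ & $\lfloor d^2/4\rfloor$ & Grassmannian & $d/4$\\
\hline
\end{tabular}\\[3pt]
\parbox{\columnwidth}{\scriptsize Note: families are listed up to a fixed orthogonal factor. The spread rate is the largest value of $\limsup S_K/(\sigma^2\ln K)$ compatible with the maximal dimension.}
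\end{table}

\section{Consequences for Excitation Supervision}

While $S_k<\bar S$, the sampled planar loop of~\cite{bagla} applies
\[
q_{k+1}=q_k+\Delta t\big(u_k+a_e[\cos\omega t_k,\ \sin\omega t_k]^T\big),
\]
where $t_k=(k-1)\Delta t$ and $a_e>0$ is the excitation amplitude.
Here $u_k$ is the seeking command after a projection, which leaves unchanged every vector of norm at most $a_ee^{-\lambda\Delta t}/\pi$ for the decay rate $\lambda$.
The threshold rule depends on neither $a_e$ nor the seeking command.
It cannot be valid uniformly in both.

\begin{corollary}[Certification without calibration]
\label{cor:loop}
Fix $\sigma,\bar S,\Delta t,\lambda$, and $\omega$ with $0<\omega\Delta t\le1/8$.
For each $a_e$ there are a causal seeking command and a prior with uniform yaw such that, as $a_e\to0$, the certificate clears with probability $1-o(1)$, while every estimator based on the packets received up to certification satisfies
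\[
\Pr\{|\hat\psi-\psi|\le\varepsilon\}\le\varepsilon/\pi+o(1).
\]
\end{corollary}

\begin{proof}
Take $N=\lceil a_e^{-4/3}\rceil$, $K=\lceil N^{5/4}\rceil$, $q_1=0$, and the prior of Proposition~\ref{prop:mirror}.
Let $o_k$ be the deterministic displacement accumulated from the excitation before packet $k$.
Summing a geometric series gives $|o_k|=O(a_e)$ uniformly in $k$.
Use the seeking command
\[
\frac{F^Tw_k}{2(N+k)\Delta t},\qquad w_k=y_k-b_0-F(q_k-o_k).
\]

Consider first a comparison loop that never projects and never stops exciting.
In it, $q_k-o_k$ follows the mirror law with $\epsilon_k$ replaced by $\epsilon_k+Ao_k$.
Over $K$ packets, this shift changes the law by $O(a_e\sqrt K)=o(1)$ in total variation.
By Lemma~\ref{lem:matched}, the law of $w_1,\dots,w_K$ given $A$ is therefore within $o(1)$ of independent standard Gaussians, uniformly in $A$.

With probability $1-o(1)$, two things then happen.
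All $K$ commands have norm $O(\sqrt{\ln N}/N)=o(a_e)$, so the projection would not alter them.
And by \eqref{eq:moments}, the spread of $q_k-o_k$ is $(1/8+o(1))\ln N$, whereas that of $o_k$ is $o(1)$, so $S_K\ge\bar S$.
On this event, the actual loop certifies by packet $K$ and agrees with the comparison loop until it does.
The argument for \eqref{eq:blind} completes the proof.
\end{proof}

These are worst-case statements about what spread alone implies.
The prior confines $b$ to a line that depends on the yaw, and mirror motion accumulates spread very slowly.
At the values $\sigma=0.02$ and $\bar S=0.16$ used in~\cite{bagla}, it would need $\ln(K/N)\approx800$.
The results do not contradict Fact~\ref{fact:fixed} or the experiments of~\cite{bagla}, and we claim no defect in its nominal seeking law.
In fact, exact convergence to the target rules out a residual planar gauge.

\begin{remark}[Reaching the target removes the gauge]
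Let $d=2$, and suppose that $q_k\to p$ and $S_K\to\infty$ almost surely.
Then $p$ is a function of the record, as is $\ell$, the limiting mean of the target packets.
Identify the plane with $\mathbb C$, so that $y_k-\ell=A(q_k-p)+\epsilon_k$ with $|A|=1$.
Given $\theta$, the regressor $q_k-p$ is predictable, and $\sum_{k\le K}|q_k-p|^2\ge S_K\to\infty$.
The martingale strong law gives
\[
A=\lim_{K\to\infty}\frac{\sum_{k\le K}\overline{(q_k-p)}\,(y_k-\ell)}{\sum_{k\le K}|q_k-p|^2},
\]
so $\mathcal H$ is a single point.
\end{remark}

\section{Conclusion}

Under isotropic Gaussian noise, unbounded trajectory spread need not remove the calibration gauge of an unknown-pose relay when the motion is generated by feedback.
With a suitable prior, the mirror law preserves $\lfloor d^2/4\rfloor$ rotational degrees of freedom, including the whole planar yaw circle.
Among known controllers and arbitrary priors, on paths satisfying (E), this dimension is maximal, its extremal families are mirror families, and the spread $(d\sigma^2/4)\ln K$ is asymptotically the most they allow.
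Open questions include whether the $(\ln\ln K)^3$ growth in (E) can be weakened to mere divergence, and how the limits change under native range-bearing noise.

\end{document}
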